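# Thompson Sampling Controls Unknown Nonlinear Diffusion Processes with Dimension-Free Regret

Claude

*Autonomous unpublished manuscript*

**Abstract.** Controlled diffusions are a basic model for continuous-time decision-making. Their drift is often unknown and must be learned during operation. Existing square-root regret guarantees need special structure in the drift, such as linearity, a kernel representation, a small eluder dimension, or persistent excitation. In general Markov decision processes some such structure is necessary, since a class of models can be easy to estimate and exponentially hard to explore.

We show that this structure is unnecessary for control-affine diffusions whose cost is strongly convex in the action. For any prior on any class of bounded drifts with bounded Lipschitz relative value functions, Thompson sampling has Bayesian regret at most $C\sqrt{qT(1+I_T)}$ along a single trajectory. Here $q$ is the number of inputs, and $I_T$ is the information gained about the model, which is at most $\log N$ for $N$ models. The constant does not depend on the state dimension. It is exponential in the span of the value functions, and we prove that no policy avoids this. We also treat stable processes with unbounded value functions. For mixing processes we obtain faster rates, including regret $O(\log N)$ at all horizons when the input matrix is known. The analysis rests on an exponential transform of the error in the posterior value function.

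## 1. Introduction

A policy that controls an unknown dynamical system has to learn from the same trajectory whose cost it is trying to minimize. Thompson sampling (TS) is the simplest general rule for this task: draw a model from the posterior, and apply the feedback that is optimal for it. Faradonbeh, Shirani, and Bayati (2022) study TS for linear diffusions with quadratic cost and give a regret bound of order $\sqrt T\log T$. They point to the linear time-invariant drift as a limitation in applications.

Linearity matters in such analyses because observations in one region of the state space determine the drift everywhere. With a nonlinear drift, the information that matters may lie in a region that the policy never visits. The usual remedy is to assume that the model class extrapolates almost as well as a linear one. This excludes most flexible classes, including neural networks.

This paper asks whether TS learns to control a diffusion when nothing is assumed about extrapolation. The answer is yes, provided that the action enters the drift affinely and the cost is strongly convex in the action. Once the sizes of the coefficients and value functions are fixed, the only complexity of the model class that affects the regret is its entropy, as in supervised learning.

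Subsection 1.1 gives an example, and Subsection 1.2 summarizes the results. Section 2 reviews the literature and Section 3 states the problem. Section 4 presents the algorithm and the general regret bound. Section 5 establishes faster rates, Section 6 proves lower bounds, and Section 7 concludes. Auxiliary lemmas are proved in the appendices.

### 1.1. An Illustrative Example: A Nonlinear Patient Model

Consider an insulin pump designed around a stable population model with drift $Ax$. An individual patient follows

$$dx_t=\big(Ax_t+a(x_t)+B(x_t)u_t\big)dt+dW_t .$$

The unknown function $a$ is the patient's departure from the population. The unknown function $B$ is a state-dependent sensitivity to insulin. The dose $u_t$ is confined to an interval and penalized quadratically.

Suppose that $a$ and $B$ are neural networks with $k$ bounded weights, acting on bounded features of the state. The entropy of this class is of order $k$, up to logarithms. The eluder dimension of neural networks, however, can be exponential in the input dimension (Dong, Yang, and Ma 2021), and bounds that depend on it are then uninformative. Corollary 2 shows that TS has regret $\sqrt{k}\,T^{1/2+o(1)}$, up to an additive term that is logarithmic in the state dimension.

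### 1.2. Main Results and Contributions

Theorem 1 bounds the regret of TS by $C\sqrt{qT(1+I_T)}$ for every prior when the value functions are bounded. It assumes no identifiability, excitation, mixing, or smoothness of the unknown drift. An explicit tail term covers unbounded value functions.

Theorem 2 treats mixing processes. There, approximation errors in the drift are paid for only through their squares. If $B$ is known, the regret is at most a constant times $1+I_T$.

Theorem 3 shows that two features cannot be improved by any policy: the order $\sqrt{T\log N}$, and the exponential dependence of $C$ on the span of the value functions.

The proofs use three new ingredients.

1. We derive an equation for the gap between the true value function and its posterior mean. Its drift contains the regret rate with a negative sign (Lemma 4).
2. We show that an exponential transform of this gap absorbs the remaining quadratic terms (Lemma 5). All errors are evaluated on the path that TS follows, so distributions of states under different policies are never compared.
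3. We prove a Poincaré-type inequality along adaptively controlled trajectories, with a constant that does not depend on the dimension (Lemma 6).

## 2. Relevant Literature

For linear systems with quadratic cost, the optimal order of regret is $\sqrt T$ (Simchowitz and Foster 2020). Continuous-time analyses include Faradonbeh et al. (2022) and Sadeghi Hafshejani and Faradonbeh (2026), who name nonlinear systems as a further direction. Szpruch, Treetanthiploet, and Zhang (2021) allow convex costs with linear dynamics, and show that the performance gap can be quadratic in the parameter error. Theorem 2 has a similar quadratic form for nonlinear dynamics.

For nonlinear models, Osband and Van Roy (2014) bound the regret of posterior sampling through the eluder dimension $d_E$. The closest result to ours is that of Croissant, Abeille, and Bouchard (2023). For near-continuous-time systems on a single trajectory, their optimistic algorithm has regret of order $\sqrt{d_ET\log N}$ plus an approximation error, where $N$ is a covering number. They allow general dependence on the action and unbounded unknown drifts. We require an affine action and a strongly convex cost, and remove $d_E$.

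Kakade et al. (2020) and Flynn et al. (2026) use kernel or Gaussian process structure. Muehlebach, He, and Jordan (2025) treat general model classes under an excitation condition. For episodic diffusions, Jin, Xu, and Yang (2025) obtain dimension-dependent exponents, and Blanchet, Hao, and Xu (2026) give sufficient conditions for logarithmic regret. Goo and Hong (2026) prove that posterior sampling is optimal under arbitrary priors in tabular episodic problems. For general decision processes, entropy alone does not control regret (Foster et al. 2021).

We borrow several ideas. Bounding regret by information, and the covariance argument that produces the factor $q$, are due to Russo and Van Roy (2016). Quantizing the parameter in such bounds follows Dong and Van Roy (2018). Exponential transforms are classical for quadratic Hamiltonians (Fleming 1978) and quadratic backward equations (Kobylanski 2000). To our knowledge, their application to the posterior value error is new.

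## 3. Problem Statement

### 3.1. Preliminaries and Notations

We write $|\cdot|$, $\|\cdot\|$, and $\|\cdot\|_F$ for the Euclidean, operator, and Frobenius norms. Total variation distance and relative entropy are denoted by $\mathrm{TV}$ and $\mathrm{KL}$. The horizon $T$ is a positive integer.

The parameter $\theta$ has a prior $\Pi$ on a standard Borel space $\Theta$, and $\vartheta$ denotes a generic element of $\Theta$. All functions of the parameter and the state are jointly measurable. The state space is $\mathbb R^p$ or a flat torus.

### 3.2. Diffusion Control Problem with Unknown Drift Functions

The state starts at a fixed $x_0$ and evolves as

$$dx_t=b(x_t)\,dt+\Sigma(x_t)\,d\xi_t,\qquad d\xi_t=\mu_\theta(x_t,u_t)\,dt+dW_t,\qquad \mu_\theta(x,u)=a_\theta(x)+B_\theta(x)u, \tag{1}$$

where $W$ is a standard Brownian motion. The coefficients $b,\Sigma$ are known and locally Lipschitz. The matrix $\Sigma$ has full column rank, so observing $x$ is the same as observing $\xi$. It need not be square.

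The *nominal diffusion* is (1) with $\mu_\theta=0$. We assume that it does not explode, and denote its generator by $\mathcal L$. Write $Dh=\Sigma^\top\nabla h$.

Actions lie in a compact convex set $U\subset\mathbb R^q$. A policy chooses $u_t$ as a non-anticipating function of the path and an independent random seed. The cost $c(x,u)$ is known and continuous in $u$, and $c(x,u)-\frac12|u|^2$ is convex in $u$.

**Assumption 1.** There are $L,M\ge1$ such that $\|B_\theta\|\le L$ and $|a_\theta|,|c|,|u|\le M$. For each $\theta$, the ergodic Hamilton–Jacobi–Bellman equation

$$J_\theta=\mathcal Lh_\theta(x)+\min_{u\in U}\big\{c(x,u)+\mu_\theta(x,u)\cdot Dh_\theta(x)\big\} \tag{2}$$

has a solution with $h_\theta\in C^2$, $|J_\theta|\le M$, and $|Dh_\theta|\le M$.

Put $M'=M(1+L)$, so that $|\mu_\theta|\le M'$. By Girsanov's theorem, (1) has a unique weak solution under every policy.

Let $K_\theta(x)$ be the minimizer in (2). Let $A_\theta(x,u)$ be the expression in braces minus its minimum. Strong convexity gives

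$$A_\theta(x,u)\ge\tfrac12|u-K_\theta(x)|^2. \tag{3}$$

The regret and the Bayesian regret are

$$R_\theta(T)=\mathbb E_\theta\int_0^TA_\theta(x_t,u_t)\,dt,\qquad R(T)=\int R_\theta(T)\,\Pi(d\theta).$$

Itô's formula gives

$$\mathbb E_\theta\int_0^Tc(x_t,u_t)\,dt-TJ_\theta=R_\theta(T)+h_\theta(x_0)-\mathbb E_\theta h_\theta(x_T). \tag{4}$$

So $R_\theta(T)$ is the excess cost over the optimal feedback $K_\theta$, up to a boundary term that is at most $2\Lambda$ if $|h_\theta|\le\Lambda$.

The next assumption is needed only for the faster rates.

**Assumption 2.** For some integer $\tau\ge1$ and probability measure $\nu$, the law of the nominal diffusion at time $\tau$ is within total variation $1/4$ of $\nu$, from every initial state.

Both assumptions follow from conditions on the coefficients.

**Proposition 1.** *Let $\Sigma=I$ and $\omega\ge1$. Suppose that $a_\theta,B_\theta,c,U$ obey the bounds in Assumption 1, and that $a_\theta,B_\theta,c$ are locally Lipschitz in $x$, uniformly in $u$. No bound on the Lipschitz constants is required.*

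1. *If $(b(x)-b(y))\cdot(x-y)\le-|x-y|^2/\omega$, then Assumption 1 holds after enlarging $M$ to a constant that depends only on $\omega,L,M$.*
2. *If $(b(x)-b(y))\cdot(x-y)\le\omega|x-y|^2-|x-y|^4/\omega$, the same is true. In addition, $|h_\theta|\le\Lambda$ and Assumption 2 hold, with $\Lambda,\tau$ depending only on $\omega,L,M$.*
3. *On the unit torus with $b=0$, the conclusions of part 2 hold with constants that also depend on $p$.*

For example, part 2 covers $b(x)=Ax-|x|^2x$ whenever $x\cdot Ax\le\omega|x|^2$ and $\omega\ge4$. The matrix $A$ may be unstable.

Finally, let $H(\varepsilon)$ be the infimum of the Shannon entropy under $\Pi$ of a countable partition of $\Theta$ within whose cells $\sup_{x,u}|\mu_\vartheta-\mu_{\vartheta'}|\le\varepsilon$. Define $H_B(\varepsilon)$ in the same way, using $\sup_x\|B_\vartheta-B_{\vartheta'}\|$. Each is at most the logarithm of the corresponding covering number at radius $\varepsilon/2$.

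## 4. Regret Analysis for Arbitrary Model Classes

The posterior at time $t$ is

$$\Pi_t(d\vartheta)\propto\exp\Big(\int_0^t\mu_\vartheta(x_s,u_s)\cdot d\xi_s-\frac12\int_0^t|\mu_\vartheta(x_s,u_s)|^2ds\Big)\,\Pi(d\vartheta). \tag{5}$$

> **Algorithm 1: Thompson Sampling**
>
> For $n=1,2,\dots$, divide $(n-1,n]$ into $n^3$ intervals of equal length. On each such interval $(t_k,t_{k+1}]$:
>
> 1. Draw $\theta_k$ from $\Pi_{t_k}$.
> 2. Apply $u_t=K_{\theta_k}(x_t)$.

The algorithm uses no added noise, optimism, or posterior inflation, and it does not need to know the horizon. Let $I_T=\mathbb E\,\mathrm{KL}(\Pi_T\|\Pi)$ be the mutual information between $\theta$ and the data. Then $I_T\le\log|\Theta|$, and by Lemma 1,

$$I_T\le H(\varepsilon)+\tfrac12\varepsilon^2T\qquad\text{for every }\varepsilon\ge0. \tag{6}$$

**Theorem 1 (Dimension-Free Regret).** *There is an absolute constant $c_0$ with the following property. Under Assumption 1, for every prior, every $T$, and every $\Lambda\ge1$, Algorithm 1 satisfies*

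$$R(T)\le\big(2Me^{L^2\Lambda}\big)^{c_0}\left(\sqrt{qT(1+I_T)}+\int_0^T\mathbb P\big(|h_\theta(x_t)|>\Lambda\big)\,dt\right).$$

*In particular, the integral vanishes if $|h_\theta|\le\Lambda$ for all $\theta$.*

Suppose that the value functions are bounded. For $N$ arbitrary models, the regret is $O(\sqrt{qT\log N})$. If $\Theta$ is the unit ball of $\mathbb R^k$ and $\theta\mapsto\mu_\theta$ is $\lambda$-Lipschitz in the supremum norm, then (6) gives $I_T\le k\log(1+4\lambda\sqrt T)+\frac12$. The regret is then $\sqrt{qkT}$ up to a logarithm, however nonlinear or redundant the parametrization is.

In finite Markov decision processes, redrawing the model at every step is a standard example of poor exploration, because successive draws undo one another (Russo et al. 2018). The following intuition explains why the damage is limited here. Brownian noise imitates a control of energy $E$ with probability about $e^{-O(L^2E)}$, and a detour is worthwhile only if its energy is comparable to the span $\Lambda$. This suggests the factor $e^{O(L^2\Lambda)}$.

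The theorem also has a consequence that involves no prior.

**Corollary 1.** *Suppose that Assumption 1 holds, $|\Theta|=N$, and $|h_\theta|\le\Lambda$. For each $T$, some policy satisfies*

$$\max_\theta R_\theta(T)\le 1+(2Me^{L^2\Lambda})^{c_0}\sqrt{qT(1+\log N)}.$$

**Proof.** Randomizing at time zero shows that the attainable vectors $(R_\theta(T))_{\theta}$ form a convex subset of $\mathbb R^N$. By the minimax theorem, the infimum of their largest coordinate equals the supremum over priors of the optimal Bayesian regret. Apply Theorem 1. ∎

The tail term handles stable processes whose value functions are unbounded.

**Corollary 2.** *In case 1 of Proposition 1, suppose that $b(0)=0$. For $T\ge2$ and a constant $C$ depending only on $\omega,L,M$,*

$$R(T)\le e^{C\sqrt{\log T}}\Big(\sqrt{qT(1+I_T)}+\log(1+p+|x_0|)\Big).$$

Proposition 1 and Corollary 2 are proved in Appendix C.

### 4.1. Proof of Theorem 1

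In this subsection and in Appendix A, $C$ denotes constants bounded by an absolute power of $2Me^{L^2\Lambda}$.

**Notation.** Let $\mathcal F_t$ be generated by the path up to time $t$ and the draws $\theta_k$ with $t_k<t$. Let $\mathcal G_t=\mathcal F_t\vee\sigma(\theta)$. Then $\Pi_t$ is the law of $\theta$ given $\mathcal F_t$.

A bar denotes the $\Pi_t$-average over the parameter, with the arguments held fixed. Unless displayed, the arguments are $x_t$ and $u_t$. Let $S_t$ be the $\Pi_t$-covariance matrix of $K_\vartheta(x_t)$, and put

$$\delta_t=\mu_\theta-\bar\mu,\qquad I[s,t]=\tfrac12\,\mathbb E\int_s^t|\delta_v|^2dv,\qquad V_t=\mathbb E\|(B_\theta-\bar B)S_t^{1/2}\|_F^2,\qquad o_t=\mathbb P(|h_\theta(x_t)|>\Lambda).$$

Lemma 1 shows that $I_T=I[0,T]$. Let $\Delta_t$ be the length of the sampling interval containing $t$, so that $\int_0^\infty\sqrt{\Delta_t}\,dt<3$.

Choose $\chi\in C^2(\mathbb R)$ with $\chi(s)=s$ on $[-\Lambda,\Lambda]$, $|\chi|\le2\Lambda$, $|\chi'|\le1$, and $|\chi''|\le2$. Set $w_\vartheta=\chi(h_\vartheta)$, and define

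$$f_t=w_\theta(x_t)-\bar w(x_t),\qquad r_t=\bar A\big(x_t,K_\theta(x_t)\big).$$

Thus $f_t$ is the error of the posterior value function, and $|f_t|\le4\Lambda$.

**The value error.** Lemma 4 gives a decomposition with bounded coefficients,

$$df_t=\big(J_\theta-\bar J_t+X_t+N_t+e_t\big)dt+\sigma_t\cdot dW_t. \tag{7}$$

Here $N_t$ is a sampling fluctuation that averages out. For a process $\zeta_t\ge0$, the other terms satisfy

$$\mathbb EX_t=0,\qquad |X_t+r_t|\le\tfrac12r_t+2L^2|\sigma_t|^2+\zeta_t, \tag{8}$$

$$\mathbb E|e_t|\le C(\mathbb E|\delta_t|+o_t),\qquad \mathbb E\zeta_t\le C\big(\mathbb E|\delta_t|^2+o_t+\sqrt{qV_t}\big). \tag{9}$$

Put $g_t=r_t+L^2|\sigma_t|^2$ and $G=\mathbb E\int_0^Tg_t\,dt$. Lemma 3 shows that $R(T)\le G+C$ and $\int_0^TV_t\,dt\le2I_T+C$. Since $I_T\le CT$, (9) and the Cauchy–Schwarz inequality give

$$\mathcal E:=\mathbb E\int_0^T\big(|e_t|+\zeta_t+\sqrt{\Delta_t}\big)dt\le C\Big(\sqrt{qT(1+I_T)}+\int_0^To_t\,dt\Big). \tag{10}$$

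It remains to bound $G$.

**Blocks.** Fix an integer $1\le\ell\le T$. Split $[0,T]$ at integers $s_i$ into at most $2T/\ell$ blocks of lengths $\ell_i\le\ell$. These blocks are used only in the analysis. Define

$$j_i=J_\theta-\bar J_{s_i},\qquad Q=\sum_i\ell_i\,\mathbb E|j_i|,\qquad \mathcal D=\sum_i\int_{s_i}^{s_{i+1}}\mathbb E|\bar J_t-\bar J_{s_i}|\,dt.$$

Apply the exponential inequality of Lemma 5 to each block, with $s=s_i$. Since $f$ is bounded, summation gives

$$G\le C\,(T/\ell+\mathcal D+\mathcal E). \tag{11}$$

Next, integrate (7) over block $i$, multiply by the $\mathcal G_{s_i}$-measurable variable $\operatorname{sign}(j_i)$, and take expectations. The stochastic integral vanishes. By Lemma 2, the term $N_t$ contributes at most $C\int\sqrt{\Delta_t}\,dt$. By (8), $|X_t|\le2g_t+\zeta_t$. Hence

$$Q\le C\,(T/\ell+\mathcal D+\mathcal E)+2G. \tag{12}$$

Finally, Lemma 1(c) and the Cauchy–Schwarz inequality give

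$$\mathcal D\le C\sum_i\ell_i\sqrt{I[s_i,s_{i+1}]\,\mathbb E|j_i|}\le C\sqrt{\ell I_TQ}. \tag{13}$$

Combining (11)–(13), we get $G+Q\le C(T/\ell+\mathcal E+\sqrt{\ell I_TQ})$. Young's inequality absorbs $Q$ and leaves

$$G\le C\,(T/\ell+\ell I_T+\mathcal E).$$

Take $\ell=\lceil\sqrt{T/(1+I_T)}\,\rceil$ and use (10). ∎

## 5. Faster Rates for Mixing Diffusions

Together with (6), Theorem 1 charges order $\varepsilon T$ for resolving the drift only to accuracy $\varepsilon$. For mixing processes, the same algorithm pays only order $\varepsilon^2T$.

**Theorem 2 (Fast Rates).** *Suppose that Assumptions 1 and 2 hold and $|h_\theta|\le\Lambda$, with $\Lambda\ge1$. There is a constant $C$, depending only on $L,M,\Lambda,\tau$, such that for every prior, every $T$, and every $\varepsilon\ge0$,*

$$R(T)\le C\Big(I_T+q\varepsilon^2T+\sqrt{qT\,(1+H_B(\varepsilon))}\Big).$$

*If $B_\theta$ does not depend on $\theta$, then $R(T)\le C(1+I_T)$.*

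The term $I_T$ is half the cumulative squared error of predicting the drift. The other terms are the price of exploration, and they involve only the input matrix. With known $B$, control therefore costs no more than prediction, up to a constant. The regret is $O(\log N)$ for $N$ models, however close they are to one another. It is $O(k\log T)$ for a Lipschitz family with $k$ bounded parameters.

For a nonparametric example, let $a$ and $B$ range over Hölder balls of order $\beta\ge1$ on the torus, so that $H(\varepsilon),H_B(\varepsilon)=O(\varepsilon^{-p/\beta})$. Theorem 1 gives the exponent $(\beta+p)/(2\beta+p)$. Taking $\varepsilon=T^{-\beta/(4\beta+p)}$ in Theorem 2 improves this to

$$R(T)=O\big(T^{(2\beta+p)/(4\beta+p)}\big)$$

for every prior on these balls, with no logarithmic factor.

### 5.1. Proof of Theorem 2

Here and in Appendix B, $C$ depends only on $L,M,\Lambda,\tau$. There is no truncation, so $o_t=0$ and Lemma 4 gives $|e_t|\le C|\delta_t|$. Put

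$$\mathcal A=1+I_T+\mathbb E\int_0^T\zeta_t\,dt.$$

We first show that $G\le C\mathcal A$.

Fix an integer $\ell\ge\tau$. The constants below do not depend on $\ell$. Consider the overlapping blocks $[s+\tau,s+\tau+\ell]$ for $s=0,\dots,T-\tau-\ell$. Let $m_s$ be the $\mathcal G_s$-measurable center that Lemma 5 assigns to such a block.

Lemma 6 provides bounded $\mathcal G_s$-measurable variables $m_s^0$ such that, for $t\ge s+\tau$,

$$\mathbb E(f_t-m^0_s)^2\le C\Big(I[s,t]+\mathbb E\int_{t-\tau}^t\big(g_v+\zeta_v+\sqrt{\Delta_v}\big)dv\Big). \tag{14}$$

Summing over $s$ gives, for each offset $v\in[0,\ell]$,

$$\sum_s\mathbb E(f_{s+\tau+v}-m_s^0)^2\le C(G+\ell\mathcal A). \tag{15}$$

The exponential function is bi-Lipschitz on bounded intervals. The definition of $m_s$ and Jensen's inequality therefore give

$$\mathbb E(m_s-m_s^0)^2\le\frac C\ell\int_0^\ell\mathbb E(f_{s+\tau+v}-m_s^0)^2dv.$$

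So (15) also holds with $m_s$ in place of $m_s^0$.

Pinsker's inequality and Lemma 1(a) give $\mathbb E(\bar J_t-\bar J_s)^2\le CI[s,t]$. Consequently,

$$\sum_s\mathbb E\int_{s+\tau}^{s+\tau+\ell}(e_t+\bar J_s-\bar J_t)^2dt\le C\ell^2I_T. \tag{16}$$

Now sum Lemma 5 over the blocks. Each unit interval of $[0,T]$ lies in at most $\ell$ blocks, and all but at most $3\ell$ of them lie in exactly $\ell$. Since $g$ is bounded, (15), (16), and the Cauchy–Schwarz inequality yield

$$\ell(G-C\ell)\le C(G+\ell\mathcal A)+C\sqrt{\ell(G+\ell\mathcal A)}\,\sqrt{\ell^2I_T}.$$

That is, $G\le C(G/\ell+\ell\mathcal A+\sqrt{\ell\mathcal AG})$. Taking $\ell$ to be a sufficiently large constant gives $G\le C\mathcal A$. By (9),

$$G\le C\Big(1+I_T+\Big(qT\int_0^TV_t\,dt\Big)^{1/2}\Big).$$

If $B$ is known, then $V_t=0$. Otherwise, Lemma 3 gives $\int_0^TV_t\,dt\le4H_B(\varepsilon)+C+2\varepsilon^2G$. Young's inequality absorbs the resulting term $C\varepsilon\sqrt{qTG}$ at the price $Cq\varepsilon^2T$. Both claims now follow from $R(T)\le G+C$. ∎

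## 6. Lower Bounds

**Theorem 3 (Sharpness).** *There are absolute constants $c_1,n_0,T_0>0$ for which the following hold. In both parts the prior is uniform, and Assumption 1 holds with $L=1$ and $M=3$.*

*(a) For $n\ge n_0$ and $T\ge e^n$, there are $4^n$ models with $q=n$, a common input matrix, and $|h_\theta|\le n+2$, for which every policy has $R(T)\ge e^{c_1n}\sqrt T$.*

*(b) For $T\ge T_0$ and $1\le n\le T$, there are $2^n$ models on the circle with $q=1$ and $|h_\theta|\le1$, satisfying Assumption 2 with an absolute $\tau$, for which every policy has $R(T)\ge c_1\sqrt{nT}$.*

For the class in (a), Theorem 1 gives $e^{O(n)}\sqrt T$. The worst-case dependence on the span is thus $e^{\Theta(\Lambda)}$. Part (a) also shows that the known-$B$ conclusion of Theorem 2 needs a bound on the mixing time. Part (b) shows that $\sqrt{T\log N}$ is optimal when $B$ is unknown, even under mixing.

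### 6.1. Proof of Theorem 3

**Part (a).** The construction hides a slightly favorable region at one of exponentially many locations.

Let $\Theta=\{0,\frac\pi2,\pi,\frac{3\pi}2\}^n$. For $y\in\mathbb R^n$, suppressing the dependence on $\theta$, set

$$\phi_s(y)=\prod_{i=1}^n\Big(1+\tfrac12e^{-s/2}\cos(y_i-\theta_i)\Big),\qquad\psi=\int_0^\infty e^{-s}\phi_s\,ds,\qquad v=\phi_0/\psi .$$

Here $\Delta$ denotes the Laplacian. Since $\partial_s\phi_s=\frac12\Delta\phi_s$, we have $\frac12\Delta\psi=\psi-\phi_0$. Also $|\partial_i\phi_s|,|\partial_i^2\phi_s|\le\phi_s$, and the same holds for $\psi$. For $n\ge2$ it follows that

$$0<v\le n,\quad|\log\psi|\le n,\quad|\nabla\log\psi|\le\sqrt n,\quad|\nabla v|\le2\sqrt n\,v,\quad|\Delta v|\le6nv.$$

For $s\ge2\log n$ we have $\phi_s\ge\frac12$, so $\psi\ge1/(2n^2)$. Thus $v\le\min(n,2n^2\phi_0)\le\sqrt{2n^3\phi_0}$. By strict concavity of the square root and periodicity, the average of $\sqrt{1+\frac12\cos(y_i-\theta_i)}$ over $\theta_i$ has a maximum $\varrho\in[2^{-1/2},1)$. Therefore, for every $y$,

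$$\int v(y)\,\Pi(d\theta)\le\eta:=\sqrt{2n^3}\,\varrho^n. \tag{17}$$

Take $n_0$ so large that $\eta\le1/32$, and put $\varepsilon^4=(2^{14}n^3\eta T)^{-1}$. The condition $T\ge e^n$ implies $n\varepsilon^2\le1/4$.

The state is $(y,z)\in\mathbb R^{n}\times\mathbb R$, the set $U$ is the unit ball, and

$$dy=u\,dt+dW,\qquad dz=a_\theta(y,z)\,dt+dW',\qquad c=\tfrac12\cos z+\tfrac12|u|^2.$$

Define $F(y)=-\log\psi(\varepsilon y)$ and $w(y)=\varepsilon^2v(\varepsilon y)\le\frac14$. Then $\frac12\Delta F-\frac12|\nabla F|^2=w-\varepsilon^2$. Set

$$h_\theta=F+\cos z-w\sin^2z,\qquad a_\theta=\sin z\;\frac{2w-\frac12\Delta w+\nabla F\cdot\nabla w-\frac12|\nabla w|^2\sin^2z}{1+2w\cos z}.$$

The derivative bounds give $|\nabla_yh_\theta|\le\frac34$, $|\nabla h_\theta|\le2$, and $|a_\theta|\le8w$. The minimizer in (2) is therefore $-\nabla_yh_\theta$. Substitution, using $\frac12(\sin^2z)''=1-2\sin^2z$, verifies (2) with $J_\theta=-\varepsilon^2$.

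Itô's formula for $\cos z_t$ gives $\mathbb E\int_0^T\frac12\cos z_t\,dt\ge-2-8\,\mathbb E\int_0^Tw(y_t)\,dt$. By (4),

$$R(T)\ge\varepsilon^2T-8\,\mathbb E\int_0^Tw(y_t)\,dt-2n-6.$$

Let $\mathbb P_0$ be the law under the same policy when $a=0$. By Girsanov's theorem and (17), the prior average of $\mathrm{KL}(\mathbb P_0\|\mathbb P_\theta)$ is at most $32n\eta\varepsilon^4T$. Since $w\le n\varepsilon^2$, Pinsker's inequality and (17) give

$$\mathbb E\int_0^Tw(y_t)\,dt\le\varepsilon^2T\Big(\eta+n\sqrt{16n\eta\varepsilon^4T}\Big)\le\frac{\varepsilon^2T}{16}.$$

Hence $R(T)\ge2^{-8}\sqrt{T/(n^3\eta)}-2n-6$. This proves (a), because $\eta$ is exponentially small in $n$.

**Part (b).** Divide $\mathbb R/2\pi\mathbb Z$ into $n$ equal arcs. Identify $\theta\in\{\pm1\}^n$ with the function equal to $\theta_j$ on arc $j$. For $\varepsilon\le1$, take

$$dx=\varepsilon\theta(x)u\,dt+dW,\qquad U=[-1,1],\qquad c=\tfrac12\big(u^2+\cos x+\varepsilon^2\sin^2x\big).$$

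Then $h_\theta=\cos x$, $J_\theta=0$, $K_\theta=\varepsilon\theta(x)\sin x$, and $A_\theta=\frac12(u-K_\theta)^2$. In this part, $C$ is absolute. We may suppose that $R(T)\le\varepsilon^2T$, which gives $\mathbb E\int_0^Tu_t^2dt\le6\varepsilon^2T$.

The posterior is a product measure. Its coordinate means $m_t^j$ are martingales starting at zero, with

$$d\langle m^j\rangle_t\le\varepsilon^2u_t^2\,\mathbf 1\{x_t\in\text{arc }j\}\,dt.$$

Let $m^*(x)=\sup_{t\le T}(m^j_t)^2$ on arc $j$. By Doob's inequality, the expected spatial average of $m^*$ is at most $24\varepsilon^4T/n$. Bounding the squared error of $u_t$ below by the posterior variance of $K_\theta(x_t)$, we get

$$R(T)\ge\frac{\varepsilon^2}2\,\mathbb E\int_0^T\sin^2x_t\,\big(1-m^*(x_t)\big)dt.$$

For integers $k\neq0$, Itô's formula gives $\mathbb E|\int_0^Te^{ikx_t}dt|^2\le Ck^{-2}(T+\varepsilon^4T^2)$. By Parseval's identity, the occupation measure has a density whose expected $L^1$ distance from $T/2\pi$ is at most $C(\sqrt T+\varepsilon^2T)$. Thus

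$$R(T)\ge\frac{\varepsilon^2T}2\Big(\frac12-\frac{24\varepsilon^4T}n-C\big(T^{-1/2}+\varepsilon^2\big)\Big).$$

Take $\varepsilon^4$ to be a small constant times $n/T$. ∎

**Remark 1 (Frequent draws are needed).** Faradonbeh et al. (2022) draw once in each of a sequence of geometrically growing episodes. That schedule cannot work for all priors. Use the cost in part (b) with $\varepsilon=1$, and the two models $B\equiv0$ and $B\equiv1$. Suppose that TS draws at $n$ fixed times, and give the second model prior mass $1/(2n)$.

The first model prescribes $u=0$, which leaves the posterior unchanged. With probability at least $1/2$, it is drawn every time. Hence $R(T)\ge(T/4-1)/(4n)$, which is of order $T/\log T$ for geometric episodes.

## 7. Concluding Remarks

For control-affine diffusions with strongly convex costs, TS attains the optimal order of regret $\sqrt{T\log N}$ over arbitrary classes of $N$ models. No eluder dimension or excitation condition is needed. The difficulty of exploration is governed by the span of the value functions, and its effect is exponential for every policy. Under mixing, only the input matrix carries a price for exploration.

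The results have limits. The unknown part of the drift is bounded, so they complement the linear-quadratic theory and do not contain it. In particular, they do not address stabilization of an unknown unstable linear drift. The guarantee for Algorithm 1 is Bayesian, and the worst-case policy of Corollary 1 is not explicit. We also assume exact posterior sampling and exact solutions of (2). Relaxing these conditions, and finding the best constant in the exponent, remain open.

## References

- Arapostathis A, Borkar VS, Ghosh MK (2012). *Ergodic Control of Diffusion Processes*. Cambridge University Press.
- Blanchet J, Hao L, Xu R (2026). Frequency-uniform log-regret reinforcement learning for diffusions. arXiv:2610.36758.
- Croissant L, Abeille M, Bouchard B (2023). Reinforcement learning in near-continuous time for continuous state-action spaces. arXiv:2309.02815.
- Dong K, Yang J, Ma T (2021). Provable model-based nonlinear bandit and reinforcement learning: Shelve optimism, embrace virtual curvature. *NeurIPS*.
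- Dong S, Van Roy B (2018). An information-theoretic analysis for Thompson sampling with many actions. *NeurIPS*.
- Faradonbeh MKS, Shirani S, Bayati M (2022). Analysis of Thompson sampling for controlling unknown linear diffusion processes. arXiv:2206.09977.
- Fleming WH (1978). Exit probabilities and optimal stochastic control. *Appl. Math. Optim.* 4.
- Flynn H, Watson J, Posner I, Peters J (2026). Posterior sampling reinforcement learning with Gaussian processes for continuous control. arXiv:2603.08287.
- Foster DJ, Kakade SM, Qian J, Rakhlin A (2021). The statistical complexity of interactive decision making. arXiv:2112.13487.
- Goo T, Hong K (2026). Minimax-optimality of posterior sampling for reinforcement learning. arXiv:2609.33246.
- Jin H, Xu R, Yang Y (2025). Adaptive partitioning and learning for stochastic control of diffusion processes. arXiv:2512.14991.
- Kadota TT, Zakai M, Ziv J (1971). Mutual information of the white Gaussian channel with and without feedback. *IEEE Trans. Inform. Theory* 17.
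- Kakade S, Krishnamurthy A, Lowrey K, Ohnishi M, Sun W (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- Kobylanski M (2000). Backward stochastic differential equations and partial differential equations with quadratic growth. *Ann. Probab.* 28.
- Lindvall T, Rogers LCG (1986). Coupling of multidimensional diffusions by reflection. *Ann. Probab.* 14.
- Muehlebach M, He Z, Jordan MI (2025). The sample complexity of online reinforcement learning: A multi-model perspective. Preprint.
- Osband I, Van Roy B (2014). Model-based reinforcement learning and the eluder dimension. *NeurIPS*.
- Russo D, Van Roy B (2016). An information-theoretic analysis of Thompson sampling. *J. Mach. Learn. Res.* 17.
- Russo D, Van Roy B, Kazerouni A, Osband I, Wen Z (2018). A tutorial on Thompson sampling. *Found. Trends Mach. Learn.* 11.
- Sadeghi Hafshejani R, Faradonbeh MKS (2026). A comprehensive analysis of learning-based control policies for stochastic continuous-time systems. arXiv:2612.02657.
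- Simchowitz M, Foster DJ (2020). Naive exploration is optimal for online LQR. *ICML*.
- Szpruch L, Treetanthiploet T, Zhang Y (2021). Exploration-exploitation trade-off for continuous-time episodic reinforcement learning with linear-convex models. arXiv:2112.10264.

## Organization of Appendices

Appendix A proves the lemmas shared by Theorems 1 and 2. Appendix B proves the additional lemma for Theorem 2. Appendix C proves Proposition 1 and Corollary 2. The notation is that of Subsection 4.1.

## Appendix A. Auxiliary Lemmas in the Proof of Theorem 1

### A.1. Information carried by the trajectory

Fix a countable partition of $\Theta$ with entropy $H$. Let $\tilde\Pi_t$ be $\Pi_t$ conditioned on the cell containing $\theta$, and let a tilde denote the $\tilde\Pi_t$-average. Part (a) below is the identity of Kadota, Zakai, and Ziv (1971).

**Lemma 1.** *For $s\le t$:*

*(a) $\mathbb E\,\mathrm{KL}(\Pi_t\|\Pi_s)=I[s,t]$ and $\mathbb E\,\mathrm{KL}(\tilde\Pi_t\|\tilde\Pi_s)=\frac12\mathbb E\int_s^t|\mu_\theta-\tilde\mu|^2dv$.*

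*(b) $\frac12\mathbb E\int_0^T|\tilde\mu-\bar\mu|^2dt\le H$, and (6) holds.*

*(c) $\mathbb E|\bar J_t-\bar J_s|\le\big(8M\,I[s,t]\,\mathbb E|J_\theta-\bar J_s|\big)^{1/2}$.*

**Proof.** (a) By Itô's formula, the normalizing constant in (5) is $\exp(\int\bar\mu\cdot d\xi-\frac12\int|\bar\mu|^2)$. Hence

$$\log\frac{d\Pi_t}{d\Pi_s}(\theta)=\int_s^t\delta_v\cdot dW_v+\frac12\int_s^t|\delta_v|^2dv.$$

Take expectations. The same computation within each cell gives the second identity.

(b) By orthogonality, $\mathbb E|\delta_t|^2=\mathbb E|\mu_\theta-\tilde\mu|^2+\mathbb E|\tilde\mu-\bar\mu|^2$. Subtracting the identities in (a) shows that $\frac12\mathbb E\int_0^T|\tilde\mu-\bar\mu|^2dt$ is the mutual information between the cell and the data. This is at most $H$. For the partitions that define $H(\varepsilon)$, we have $|\mu_\theta-\tilde\mu|\le\varepsilon$, which gives (6).

(c) Write $\bar J_t-\bar J_s=\int(J_\vartheta-\bar J_s)\,d(\Pi_t-\Pi_s)$. Since $\int(\sqrt{d\Pi_t}-\sqrt{d\Pi_s})^2\le\mathrm{KL}(\Pi_t\|\Pi_s)$, the Cauchy–Schwarz inequality gives

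$$|\bar J_t-\bar J_s|\le\mathrm{KL}(\Pi_t\|\Pi_s)^{1/2}\Big(2\int(J_\vartheta-\bar J_s)^2\,d(\Pi_t+\Pi_s)\Big)^{1/2}.$$

The last bracket has expectation $4\mathbb E(J_\theta-\bar J_s)^2\le8M\,\mathbb E|J_\theta-\bar J_s|$. Apply the Cauchy–Schwarz inequality once more. ∎

### A.2. Decoupling the current draw from the state

**Lemma 2.** *Let $t\in(t_k,t_{k+1}]$. Let $F(x,\lambda,\tilde\lambda,u)$ be a $\mathcal G_{t_k}$-measurable random function, where $\lambda,\tilde\lambda$ are probability measures on $\Theta$. Suppose that $|F|\le C_1$ and that $F$ is $C_1$-Lipschitz in $(\lambda,\tilde\lambda)$ for total variation. Then*

$$\Big|\mathbb EF(x_t,\Pi_t,\tilde\Pi_t,u_t)-\mathbb E\int F\big(x_t,\Pi_t,\tilde\Pi_t,K_\vartheta(x_t)\big)\Pi_t(d\vartheta)\Big|\le CC_1\sqrt{\Delta_t}.$$

**Proof.** By Lemma 1(a) and Pinsker's inequality, replacing $\Pi_t,\tilde\Pi_t$ everywhere by $\Pi_{t_k},\tilde\Pi_{t_k}$ changes each expectation by at most $CC_1\sqrt{\Delta_t}$.

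Let $\mathbb Q$ agree with $\mathbb P$ up to and including the draw of $\theta_k$, and let $\xi$ have zero drift on $(t_k,t]$ under $\mathbb Q$. By Girsanov's theorem and Pinsker's inequality, $\mathrm{TV}(\mathbb P,\mathbb Q)\le M'\sqrt{\Delta_t}$.

Under $\mathbb Q$ and given $\mathcal G_{t_k}$, the draw $\theta_k$ has law $\Pi_{t_k}$ and is independent of $x_t$. So the two expectations, with the posteriors frozen at $t_k$, coincide under $\mathbb Q$. ∎

### A.3. Exploration of the input matrix

**Lemma 3.** *We have $R(T)\le G+C$, and for every $\varepsilon\ge0$,*

$$\int_0^TV_t\,dt\le C+\min\big\{2I_T,\;4H_B(\varepsilon)+2\varepsilon^2G\big\}.$$

**Proof.** By (3),

$$\mathbb E[r_t\mid\mathcal F_t]=\iint A_\vartheta(x_t,K_{\vartheta'}(x_t))\,\Pi_t(d\vartheta)\Pi_t(d\vartheta')\ge\operatorname{tr}S_t. \tag{18}$$

Lemma 2 with $F=A_\theta(x,u)$ gives $\mathbb EA_\theta(x_t,u_t)\le\mathbb Er_t+C\sqrt{\Delta_t}$. This proves the first claim.

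If a random vector $u$ has covariance $S$, then $\mathbb E|a+Bu|^2\ge\|BS^{1/2}\|_F^2$ for fixed $a,B$. So Lemma 2 with $F=|\mu_\theta-\bar\mu|^2$ gives $V_t\le\mathbb E|\delta_t|^2+C\sqrt{\Delta_t}$. This proves the first bound on $\int_0^T V_t\,dt$.

For the second, take a partition of the kind that defines $H_B(\varepsilon)$, with entropy $H$. Lemma 2 with $F=|\tilde\mu-\bar\mu|^2$ and Lemma 1(b) give

$$\mathbb E\int_0^T\|(\tilde B-\bar B)S_t^{1/2}\|_F^2\,dt\le2H+C.$$

Also $\|(B_\theta-\tilde B)S_t^{1/2}\|_F^2\le\varepsilon^2\operatorname{tr}S_t$. Combine these bounds with (18), and take the infimum over partitions. ∎

### A.4. Dynamics of the posterior value error

Put $P_\vartheta=B_\vartheta^\top Dh_\vartheta$, and define

$$X_t=(A_\theta-\bar A)(x_t,\bar K),\qquad N_t=(u_t-\bar K)\cdot(P_\theta-\bar P).$$

If $u_t$ is replaced by $K_\vartheta(x_t)$ and averaged over $\Pi_t$, then $N_t$ becomes zero. Lemma 2 therefore applies to $N_t$ times any bounded weight of the form it allows that does not involve $u$.

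**Lemma 4.** *Relations (7)–(9) hold, with all coefficients bounded by $C$. If $|h_\vartheta|\le\Lambda$ for all $\vartheta$, then $|e_t|\le C|\delta_t|$.*

**Proof.** By Itô's formula and (2), for each $\vartheta$,

$$dw_\vartheta(x_t)=\alpha_\vartheta\,dt+Dw_\vartheta\cdot(d\xi_t-\mu_\vartheta\,dt),\qquad\alpha_\vartheta=J_\vartheta-c+A_\vartheta+\rho_\vartheta.$$

The truncation errors $\rho_\vartheta$ and $d_\vartheta:=Dh_\vartheta-Dw_\vartheta$ are bounded by $C\,\mathbf 1\{|h_\vartheta(x_t)|>\Lambda\}$.

Let $d\hat W=d\xi-\bar\mu\,dt=dW+\delta_t\,dt$. The density $p_t=d\Pi_t/d\Pi$ satisfies $dp_t(\vartheta)=p_t(\vartheta)(\mu_\vartheta-\bar\mu)\cdot d\hat W$. Apply the product rule to $p_t(\vartheta)w_\vartheta(x_t)$ and integrate over $\Pi$. The stochastic Fubini theorem applies because the coefficients are bounded. We obtain the filtering equation

$$d\bar w=\bar\alpha\,dt+(\overline{Dw}+\Gamma_t)\cdot d\hat W,\qquad\Gamma_t=\int w_\vartheta\,(\mu_\vartheta-\bar\mu)\,\Pi_t(d\vartheta).$$

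The cost cancels in $A_\theta-\bar A$, so this difference is affine in $u$ with slope $P_\theta-\bar P$. Its value at $u_t$ is therefore $X_t+N_t$. Subtracting the equations for $w_\theta$ and $\bar w$ gives (7), with

$$\sigma_t=Dw_\theta-\overline{Dw}-\Gamma_t,\qquad e_t=\rho_\theta-\bar\rho-(\overline{Dw}+\Gamma_t)\cdot\delta_t .$$

The claims about $e_t$ follow. Also $\mathbb E[X_t\mid\mathcal F_t]=0$, because $\bar K$ is $\mathcal F_t$-measurable.

Let $v=K_\theta-\bar K$. The affine function $A_\theta-\bar A$ equals $-r_t$ at $K_\theta$, so

$$X_t+r_t=-v\cdot(P_\theta-\bar P).$$

With $\beta_\vartheta=(B_\vartheta-\bar B)^\top Dh_\vartheta$, we have

$$P_\theta-\bar P=\bar B^\top(\sigma_t+\Gamma_t)+\bar B^\top(d_\theta-\bar d)+(\beta_\theta-\bar\beta).$$

By (3) and Jensen's inequality, $r_t\ge\frac12|v|^2$. Hence

$$|v\cdot\bar B^\top(\sigma_t+\Gamma_t)|\le\tfrac14|v|^2+L^2|\sigma_t+\Gamma_t|^2\le\tfrac12r_t+2L^2|\sigma_t|^2+2L^2|\Gamma_t|^2.$$

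This proves (8) with

$$\zeta_t=2L^2|\Gamma_t|^2+L|v|\,|d_\theta-\bar d|+|v\cdot(\beta_\theta-\bar\beta)|.$$

The first two terms have expectation at most $C(\mathbb E|\delta_t|^2+o_t)$.

For the third, $v$ lies in the range of $S_t$ almost surely. Moreover, $\mathbb E[v^\top S_t^+v\mid\mathcal F_t]\le q$, where $S_t^+$ is the pseudoinverse. Thus

$$\mathbb E|v\cdot(\beta_\theta-\bar\beta)|\le\sqrt q\,\big(\mathbb E|S_t^{1/2}(\beta_\theta-\bar\beta)|^2\big)^{1/2}\le\sqrt q\,\big(\mathbb E|S_t^{1/2}\beta_\theta|^2\big)^{1/2}\le M\sqrt{qV_t}.$$

This proves (9). ∎

### A.5. The exponential inequality

**Lemma 5.** *Let $s\le t'<t''$ be nonnegative integers, and put $\kappa=5L^2$. Define the $\mathcal G_s$-measurable variable $m\in[-4\Lambda,4\Lambda]$ by*

$$e^{-\kappa m}=\frac1{t''-t'}\,\mathbb E\Big[\int_{t'}^{t''}e^{-\kappa f_t}dt\;\Big|\;\mathcal G_s\Big].$$

*Then*

$$\mathbb E\int_{t'}^{t''}g_t\,dt\le C\,\mathbb E\Big[(f_{t''}-m)^2+\int_{t'}^{t''}\Big(|f_t-m|\,|e_t+\bar J_s-\bar J_t|+\zeta_t+\sqrt{\Delta_t}\Big)dt\Big].$$

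**Proof.** Put $z_t=f_t-m$, so that $|z_t|\le8\Lambda$. Let

$$\Phi(z)=\frac{e^{-\kappa z}-1+\kappa z}\kappa,\qquad\Phi'(z)=1-e^{-\kappa z},\qquad\Phi''(z)=\kappa e^{-\kappa z}.$$

On $[-8\Lambda,8\Lambda]$ we have $0\le\Phi(z)\le Cz^2$, $|\Phi'(z)|\le C|z|$, and $1/C\le e^{-\kappa z}\le C$.

By (7) and Itô's formula, the drift of $\Phi(z_t)$ is

$$\Phi'(z_t)(J_\theta-\bar J_s)+\Phi'(z_t)N_t+\Phi'(z_t)(e_t+\bar J_s-\bar J_t)+\Big[\Phi'(z_t)X_t+\tfrac12\Phi''(z_t)|\sigma_t|^2\Big].$$

We treat the four terms in order.

The choice of $m$ gives $\mathbb E[\int_{t'}^{t''}\Phi'(z_t)dt\mid\mathcal G_s]=0$. Since $J_\theta-\bar J_s$ is $\mathcal G_s$-measurable, the integral of the first term has expectation zero.

The weight $\Phi'(z_t)$ is a bounded function of $(\theta,m,x_t,\Pi_t)$, and it is Lipschitz in $\Pi_t$. Integers are sampling times, so $m$ is $\mathcal G_{t_k}$-measurable whenever $t>t'$ and $t\in(t_k,t_{k+1}]$. By Lemma 2, the expectation of the second term is at most $C\sqrt{\Delta_t}$ in absolute value.

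The third term is at most $C|z_t|\,|e_t+\bar J_s-\bar J_t|$ in absolute value.

For the fourth, (8) gives $-X_t\ge\frac12r_t-2L^2|\sigma_t|^2-\zeta_t$. So the bracket equals

$$X_t+e^{-\kappa z_t}\Big(-X_t+\tfrac52L^2|\sigma_t|^2\Big)\ \ge\ X_t+e^{-\kappa z_t}\Big(\tfrac12g_t-\zeta_t\Big).$$

Since $\mathbb EX_t=0$, its expectation is at least $\mathbb Eg_t/C-C\,\mathbb E\zeta_t$.

The expected integral of the whole drift is $\mathbb E\Phi(z_{t''})-\mathbb E\Phi(z_{t'})\le C\,\mathbb Ez_{t''}^2$. Rearranging proves the lemma. ∎

## Appendix B. Lemma in the Proof of Theorem 2

**Lemma 6.** *Under the hypotheses of Theorem 2, for each integer $s\ge0$ there is a $\mathcal G_s$-measurable $m_s^0\in[-2\Lambda,2\Lambda]$ that satisfies (14) for all $t\ge s+\tau$.*

**Proof.** Let $E$ be a set with $\nu(E)\ge\frac12$. From any state, the nominal diffusion lies in $E$ after time $\tau$ with probability at least $\frac14$. Over this period, the density of the nominal law with respect to the controlled law has conditional second moment at most $e^{\tau M'^2}$. By the Cauchy–Schwarz inequality,

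$$\mathbb P(x_t\in E\mid\mathcal G_{t-\tau})\ge\gamma:=\tfrac1{16}e^{-\tau M'^2}.$$

Freeze the posterior at time $s$. That is, put $F(x)=h_\theta(x)-\int h_\vartheta(x)\,\Pi_s(d\vartheta)$, and let $m_s^0$ be the smallest $\nu$-median of $F$. Given $\mathcal G_{t-\tau}$, the variable $Z=F(x_t)-m_s^0$ is nonnegative with probability at least $\gamma$, and nonpositive with probability at least $\gamma$. Its conditional variance is therefore at least $\gamma$ times its squared conditional mean. Hence

$$\mathbb EZ^2\le(1+1/\gamma)\,\mathbb E\operatorname{Var}\big(F(x_t)\mid\mathcal G_{t-\tau}\big).$$

Pinsker's inequality gives $\mathbb E(F(x_t)-f_t)^2\le CI[s,t]$. Therefore

$$\mathbb E(f_t-m_s^0)^2\le C\,\mathbb E\operatorname{Var}(f_t\mid\mathcal G_{t-\tau})+CI[s,t]. \tag{19}$$

By (7), $f_t=f_{t-\tau}+\tau(J_\theta-\bar J_s)+Z_1+Z_2$, where

$$Z_1=\int_{t-\tau}^t(e_v+\bar J_s-\bar J_v+N_v)\,dv+\int_{t-\tau}^t\sigma_v\cdot dW_v,\qquad Z_2=\int_{t-\tau}^tX_v\,dv.$$

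Predict $f_t$ by projecting $f_{t-\tau}+\tau(J_\theta-\bar J_s)$ onto $[-2\Lambda,2\Lambda]$. This predictor is $\mathcal G_{t-\tau}$-measurable, so

$$\mathbb E\operatorname{Var}(f_t\mid\mathcal G_{t-\tau})\le\mathbb E\min\{16\Lambda^2,(Z_1+Z_2)^2\}\le2\,\mathbb EZ_1^2+8\Lambda\,\mathbb E|Z_2|. \tag{20}$$

By (8), $\mathbb E|Z_2|\le\mathbb E\int_{t-\tau}^t(2g_v+\zeta_v)\,dv$.

In $Z_1$, the integral of $e_v+\bar J_s-\bar J_v$ has second moment at most $CI[s,t]$. The stochastic integral has second moment at most $\mathbb E\int_{t-\tau}^tg_v\,dv$. For the remaining term, write

$$\mathbb E\Big(\int_{t-\tau}^tN_v\,dv\Big)^2=2\int_{t-\tau}^t\mathbb E\Big[N_v\int_{t-\tau}^vN_{v'}\,dv'\Big]dv.$$

If $v\in(t_k,t_{k+1}]$, the inner integral is within $C\Delta_v$ of a bounded $\mathcal G_{t_k}$-measurable variable. Lemma 2 then bounds the display by $C\int_{t-\tau}^t\sqrt{\Delta_v}\,dv$. Substituting these bounds into (20) and (19) gives (14). ∎

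## Appendix C. Further Auxiliary Results

### C.1. Proof of Proposition 1

Let $\mathcal V_\alpha$ be the optimal cost with discount rate $\alpha>0$. We use a standard fact, which follows from dynamic programming on balls (see Arapostathis, Borkar, and Ghosh 2012, Section 3.5). For a nondegenerate, nonexplosive diffusion with compact action set, locally Lipschitz data, and bounded cost, $\mathcal V_\alpha$ is a $C^2$ solution of

$$\alpha\mathcal V_\alpha=\mathcal L\mathcal V_\alpha+\min_u\{c+\mu_\theta\cdot\nabla\mathcal V_\alpha\}.$$

Take any control process for the initial state $x$. Apply the same process from $y$, with the Brownian motions coupled by reflection until the two states meet (Lindvall and Rogers 1986). Before they meet, their distance $r$ satisfies $dr\le k(r)\,dt+2\,d\beta$, where $\beta$ is a scalar Brownian motion. In the three cases, respectively,

$$k(r)=2M'-r/\omega,\qquad k(r)=2M'+\omega r-r^3/\omega,\qquad k(r)=2M'.$$

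In case 3 we work with lifts to $\mathbb R^p$. Whenever $r$ reaches $r_*=\sqrt p$, we replace the second lift by the closest one, which decreases $r$. In the other cases, put $r_*=\infty$.

Define $\varphi(0)=0$ and

$$\varphi'(r)=\frac12\int_r^{r_*}\exp\Big(\frac12\int_r^sk\Big)ds.$$

Then $\varphi'\ge0$ and $2\varphi''+k\varphi'=-1$. By Itô's formula, the expected meeting time is at most $\varphi(|x-y|)$. The two costs agree after the meeting, so

$$|\mathcal V_\alpha(x)-\mathcal V_\alpha(y)|\le2M\varphi(|x-y|).$$

In cases 1 and 2, $\varphi'(r)=O(1/|k(r)|)$ as $r\to\infty$. Thus $\varphi'$ is bounded in all three cases, and $\varphi$ is bounded in cases 2 and 3.

Since $|\alpha\mathcal V_\alpha|\le M$, interior elliptic estimates make the pairs $(\alpha\mathcal V_\alpha(0),\mathcal V_\alpha-\mathcal V_\alpha(0))$ precompact in $\mathbb R\times C^2_{\rm loc}$ as $\alpha\to0$. A limit point, which can be selected measurably in $\theta$, solves (2) with the stated bounds.

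In cases 2 and 3, apply the same coupling to the nominal diffusion. Any two of its laws at time $\tau$ are within total variation $\sup\varphi/\tau$. This gives Assumption 2 with $\tau=\lceil4\sup\varphi\rceil$. ∎

### C.2. Proof of Corollary 2

Use the enlarged $M$ from Proposition 1. Let $\nu$ be the invariant law of the nominal diffusion, and normalize $h_\theta$ to have $\nu$-mean zero.

Synchronous coupling shows that the nominal semigroup at time $s$ maps $h_\theta$ to an $Me^{-s/\omega}$-Lipschitz function. So the martingale of conditional expectations of $h_\theta$, evaluated at any fixed time of the nominal process, has quadratic variation at most $\omega M^2/2$. The exponential martingale inequality, with that time sent to infinity, gives

$$\nu(|h_\theta|>r)\le2e^{-r^2/(\omega M^2)}.$$

Let $x^0$ be a stationary nominal diffusion driven by the Brownian motion $W$ in (1). Contraction gives

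$$|x_t-x_t^0|\le e^{-t/\omega}|x_0-x_0^0|+\omega M'.$$

Take $\Lambda=M(\sqrt{\omega\log T}+1+\omega M')$. Then $o_t\le2/T+\mathbb P(|x_0-x_0^0|>e^{t/\omega})$, and hence

$$\int_0^To_t\,dt\le2+\omega\,\mathbb E\log\big(1+|x_0-x_0^0|\big).$$

Since $b(0)=0$, Itô's formula gives $\mathbb E|x_0^0|^2\le\omega p/2$. The right side is therefore at most $C\log(1+p+|x_0|)$. Theorem 1 with this $\Lambda$ completes the proof. ∎
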